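# Target spaces for primal regularity estimates: single-valued versus set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka and Fabian deduced linear openness of a set-valued mapping from a dual surjectivity condition on a bounded positively homogeneous approximation. Unless the approximation has relatively compact values, their target space has to be reflexive or Fréchet smooth. Working at interior points of the domain, we show that this set-valued estimate holds exactly for Asplund targets. The single-valued estimate holds in strictly more spaces, including the James tree space and all spaces of nontrivial type. Under a stronger surjectivity condition, with weak neighborhoods in place of half-spaces, we determine both classes: the set-valued estimate still holds exactly for Asplund targets, and the single-valued one holds exactly for targets not containing $\ell_1$.

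**Key Words.** linear openness, metric regularity, strict prederivative, Asplund space, spaces not containing $\ell_1$, James tree space, Rademacher type

**AMS Subject Classification (2020)** 49J53, 49J52, 46B20, 46B09.

## 1 Introduction

Openness of a nonsmooth mapping can often be read off from a set-valued approximation of its increments. A.D. Ioffe [8] used positively homogeneous mappings for this purpose, and M. Fabian and D. Preiss [7] used convex sets of operators between reflexive spaces. The estimate studied here was proved for single-valued mappings in [4, Theorem 3.4] and for set-valued ones in [3, Theorem 3.8]. A version for reflexive spaces has recently been applied to finite element approximations [1].

Let $X$ and $Y$ be real Banach spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $\bar y\in F(\bar x)$. Let $H:X\rightrightarrows Y$ be positively homogeneous, with nonempty values and with $H(B_X)$ bounded. Given $r,\varrho>0$ and $\beta\ge0$, consider the conditions

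$$F(x)\cap B(\bar y,r)\subset F(x')+H(x-x')+\beta\|x-x'\|B_Y\quad\text{for all } x,x'\in B(\bar x,r), \tag{1}$$

$$\sup_{h\in B_X}\ \inf_{w\in -H(-h)}\langle y^*,w\rangle\ge\beta+\varrho\quad\text{for all } y^*\in Y^* \text{ with } \|y^*\|=1. \tag{D}$$

These are the hypotheses of [3, Theorem 3.8] at an interior point of the domain. That theorem gives $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$ if $Y$ is reflexive or Fréchet smooth. If $H$ has relatively compact values, it suffices that $Y$ be separable or Gateaux smooth. We ask how far the assumption on $Y$ can be relaxed without compactness, and whether it matters that $F$ may be set-valued.

We also use the following condition:

**(W)** for every $z\in(\beta+\varrho)B_Y$ and every weak neighborhood $V$ of $z$ there is $h\in B_X$ with $-H(-h)\subset V$.

Condition (D) is equivalent to (W) restricted to open half-spaces $V$, so (W) is the stronger one. We say that *the set-valued estimate holds in $Y$ under* (D) if (1) and (D) imply $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$ for every $X$ and all data as above. The *single-valued estimate* is the same assertion for single-valued $F$. The corresponding notions under (W) are defined in the same way. Our results are as follows.

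| | under (D) | under (W) |
|---|---|---|
| set-valued estimate | holds iff $Y$ is Asplund | holds iff $Y$ is Asplund |
| single-valued estimate | holds if $Y$ is σ-B-convex; fails if $Y\supset\ell_1$ | holds iff $Y\not\supset\ell_1$ |

The σ-B-convex spaces, defined below, include Asplund spaces, spaces of nontrivial type, and the James tree space. We do not decide whether the single-valued estimate holds under (D) in every space not containing $\ell_1$.

The two rows differ because the value of a single-valued mapping after many small steps does not depend on their order. Changing one early step therefore changes the final value only a little. This allows us to choose the steps at random and to use concentration where smoothness of the norm is unavailable.

Section 2 collects the tools. Section 3 contains the theorems, with comments on related work.

**Notations and terminology.** $B(x,r)$ is a closed ball, $B_X$ is the closed unit ball, and $d(x,C)$ is the distance from $x$ to $C$. We write $Y\supset\ell_1$ if $Y$ has a subspace isomorphic to $\ell_1$. A space is *Asplund* if its separable subspaces have separable duals. The number $\operatorname{sur}F(\bar x,\bar y)$ is the supremum of all $c>0$ such that $B(y,ct)\subset F(B(x,t))$ for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all small $t>0$. It is $0$ if there is no such $c$.

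Independent random signs are denoted by $\theta_1,\theta_2,\dots$. For a Banach space $Z$ and a nonempty $S\subset B_{Z^*}$ put

$$p_S(v):=\sup_{k\in S}\langle k,v\rangle,\qquad b_n(S):=\sup_{v_1,\dots,v_n\in B_Z}\frac1n\,\mathbb E\,p_S\Big(\sum_{j=1}^n\theta_jv_j\Big).$$

Note that $b_1(S)=\frac12\operatorname{diam}S$. We call $Y$ *σ-B-convex* if, for every separable closed subspace $Z$ and every $\varepsilon>0$, the ball $B_{Z^*}$ is a countable union of sets $S$ with $\inf_n b_n(S)<\varepsilon$.

## 2 Background from regularity theory and probability

We use Ioffe's criterion in the form of [3, Proposition 2.2]. Let $F$ have closed graph and let $0<\alpha<1/c$. Suppose that for all $(x,v)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all $y\ne v$ near $\bar y$ there is $(x',v')\in\operatorname{gph}F$ with

$$c\max\{\|x'-x\|,\alpha\|v'-v\|\}<\|y-v\|-\|y-v'\|.$$

Then $\operatorname{sur}F(\bar x,\bar y)\ge c$.

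**Lemma 2.1.** *Let $F$ have closed graph, let $\gamma\ge0$, and let $\varrho,r_0>0$. Assume that*
$$d\big(v+tz,F(B(x,t))\big)\le\gamma t$$
*whenever $(x,v)\in\operatorname{gph}F\cap(B(\bar x,r_0)\times B(\bar y,r_0))$, $0<t<r_0$, and $\|z\|=\gamma+\varrho$. Then $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$.*

*Proof.* Fix $\varepsilon\in(0,\varrho/2)$. Given $(x,v)$ and $y\ne v$, take $z$ in the direction of $y-v$ and $t$ so small that $t\|z\|<\|y-v\|$. There are $x'\in B(x,t)$ and $v'\in F(x')$ with $\|v'-v-tz\|\le(\gamma+\varepsilon)t$. Then $\|y-v'\|\le\|y-v\|-(\varrho-\varepsilon)t$ and $\|v'-v\|\le2(\gamma+\varrho)t$. The criterion applies with $c:=\varrho-2\varepsilon$ and $\alpha:=1/(2\gamma+2\varrho)$. □

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with values in finite sets $\Omega_j$, and put $\Omega:=\prod_j\Omega_j$. Let $\xi'$ be an independent copy of $\xi$. For $s\in[0,1]$, let $\sigma_1,\dots,\sigma_n\in\{0,1\}$ have mean $s$ and be independent of each other and of $(\xi,\xi')$. Define $\xi^s_j:=\xi'_j$ if $\sigma_j=1$, and $\xi_j^s:=\xi_j$ otherwise. In the next two lemmas, $S$ is a nonempty subset of $B_{Z^*}$.

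**Lemma 2.2.** *Let $u_j:\Omega\times\Omega_j\to Z$, $j\le n$, be such that $u_j(a,b)$ does not depend on $a_j$ and $\mathbb E\,u_j(a,\xi_j)=0$ for every $a\in\Omega$. Let $R$ be the maximum of $\mathbb E\,p_S(\sum_j\theta_jv_j)$ over all choices of $v_j$ in the range of $u_j$. Then, for every $k:\Omega\to S$ and $s\in(0,1]$,*
$$\sum_j\mathbb E\langle k(\xi),u_j(\xi^s,\xi_j)\rangle\le 2R/s.$$

*Proof.* The variable $\sigma_j$ is independent of $(\xi,(\xi^s_i)_{i\ne j})$. Hence the left-hand side equals

$$\frac1s\,\mathbb E\Big\langle k(\xi),\sum_j\sigma_ju_j(\xi^s,\xi_j)\Big\rangle\le\frac1s\,\mathbb E\,p_S\Big(\sum_{j:\,\sigma_j=1}u_j(\xi^s,\xi_j)\Big).$$

Conditionally on $(\sigma,\xi^s)$, the variables $\xi_j$ with $\sigma_j=1$ are independent and have their original laws. So the last sum has conditionally independent terms of mean zero. Symmetrization inserts random signs at the cost of a factor $2$. By Jensen's inequality, adding signed terms for the remaining indices does not decrease the expectation. □

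**Lemma 2.3.** *Let $g:\Omega\to Z$ satisfy $\|g(a)-g(a')\|\le C/n$ whenever $a$ and $a'$ differ in one coordinate. Then*
$$\mathbb E\,p_S\big(g(\xi)-\mathbb Eg(\xi)\big)\le3C\sqrt{b_n(S)}.$$

*Proof.* Fix $k:\Omega\to S$ and consider the polynomial $\phi(s):=\mathbb E\langle k(\xi),g(\xi^s)\rangle$. We have $\phi(0)-\phi(1)=\mathbb E\langle k(\xi),g(\xi)-\mathbb Eg(\xi)\rangle$. Write $a^{j,b}$ for $a$ with its $j$-th coordinate replaced by $b$, and put $u_j(a,b):=g(a^{j,b})-\mathbb Eg(a^{j,\xi_j})$. Differentiating the product law of $\sigma$ gives

$$-\phi'(s)=\sum_j\mathbb E\langle k(\xi),u_j(\xi^s,\xi_j)\rangle .$$

Since $\|u_j\|\le C/n$, Lemma 2.2 yields $-\phi'(s)\le\min\{C,2Cb_n(S)/s\}\le C\sqrt{2b_n(S)/s}$. Integrate over $(0,1)$ and take the supremum over $k$. □

These two lemmas adapt the semigroup argument of P. Ivanisvili, R. van Handel and A. Volberg [9].

In a general space without $\ell_1$, averages with equal weights need not be small, so we choose the weights by a game. Fix a set $\mathcal V$ and $T>0$. In round $j$, Player I chooses $\delta_j>0$ with $\delta_1+\dots+\delta_j\le T$, and then Player II chooses $V_j\in\mathcal V$. The play stops after the round in which the total weight reaches $T$.

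A nonempty family $\mathcal T$ of finite sequences in $\mathcal V$ is *hereditary* if it is closed under subsequences. It is *well-founded* if no infinite sequence has all its initial segments in $\mathcal T$.

**Lemma 2.4.** *Let $\mathcal T$ be hereditary and well-founded, and let $T,\varepsilon>0$. Player I has a strategy under which every play stops and $\sum_{j\in J}\delta_j\le\varepsilon$ whenever $(V_j)_{j\in J}\in\mathcal T$.*

*Proof.* Put $\mathcal T_V:=\{\tau:\ V^\frown\tau\in\mathcal T\}$. We use induction on the ordinal rank
$$o(\mathcal T)=\sup\{o(\mathcal T_V)+1:\ \mathcal T_V\neq\emptyset\},$$
for all $T$ and $\varepsilon$ at once. Since $(\mathcal T\cup\mathcal T')_V=\mathcal T_V\cup\mathcal T'_V$, the rank of a finite union is the maximum of the ranks.

If $o(\mathcal T)=0$, play $\delta_1:=T$. Otherwise fix an integer $m\ge2T/\varepsilon$ and play $m$ consecutive stages, each of total weight $T/m$. At the start of a stage, let $\mathcal T'$ be the union of $\{\emptyset\}$ and the families $\mathcal T_{V_i}$ over the finitely many earlier rounds $i$. This family is hereditary and $o(\mathcal T')<o(\mathcal T)$. During the stage, follow the strategy for $(\mathcal T',T/m,\varepsilon/(2m))$.

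Let $(V_j)_{j\in J}\in\mathcal T$ with $J\neq\emptyset$, and let $i:=\min J$. The part of $J$ in the stage containing $i$ has weight at most $\varepsilon/2$. By heredity, its part in any later stage gives a sequence in $\mathcal T_{V_i}$, and so has weight at most $\varepsilon/(2m)$. □

**Proposition 2.5.** *Let $Y\not\supset\ell_1$, let $\mathcal V$ consist of the nonempty finite subsets of $B_Y$, and let $T=1$. For every $\eta>0$, Player I has a strategy under which every play stops and*
$$\mathbb E\Big\|\sum_j\theta_j\delta_jv_j\Big\|\le\eta\quad\text{for all choices of } v_j\in V_j .$$

*Proof.* Put $\varepsilon:=\eta/2$. Call a sequence $(v_1,\dots,v_m)$ in $B_Y$ *correlated* if there is $k:\{-1,1\}^m\to B_{Y^*}$ with $\mathbb E\,\theta_j\langle k(\theta),v_j\rangle\ge\varepsilon$ for all $j\le m$. Averaging $k$ over the omitted signs shows that subsequences of correlated sequences are correlated. So the family $\mathcal T$ of all $(V_1,\dots,V_m)$ that admit a correlated selection is hereditary.

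Suppose that $\mathcal T$ is not well-founded. König's lemma gives an infinite sequence $(v_j)$ in $B_Y$ whose initial segments are all correlated. By Rosenthal's theorem [19] and heredity, we may assume that it is weakly Cauchy. Let $k_m$ correspond to $(v_1,\dots,v_m)$, and let $\pi_m$ be the law of $(\theta,k_m(\theta_1,\dots,\theta_m))$ on the compact space $\{-1,1\}^{\mathbb N}\times(B_{Y^*},w^*)$. Let the Radon probability $\pi$ be a weak* cluster point of $(\pi_m)$. Testing against continuous functions shows that the $\theta_j$ are orthonormal in $L_2(\pi)$ and that

$$\int\theta_j\langle k,v_j\rangle\,d\pi(\theta,k)\ge\varepsilon\quad\text{for all } j.$$

But the functions $\langle k,v_j\rangle$ converge pointwise and boundedly, hence in $L_2(\pi)$. The integrals therefore tend to $0$, a contradiction.

Now use the strategy of Lemma 2.4. Given a finished play and $v_j\in V_j$, let $k(\theta)\in B_{Y^*}$ norm the vector $\sum_j\theta_j\delta_jv_j$. Put $c_j:=\mathbb E\,\theta_j\langle k(\theta),v_j\rangle\le1$ and $J:=\{j:c_j\ge\varepsilon\}$. Then $(V_j)_{j\in J}\in\mathcal T$, so the expectation in the statement equals $\sum_j\delta_jc_j\le\varepsilon+\sum_{j\in J}\delta_j\le\eta$. □

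Lemma 2.4 is a game version of Pták's combinatorial lemma [18]. The well-foundedness just proved is a special case of the fact that $Y\not\supset\ell_1$ implies $L_2(Y)\not\supset\ell_1$; see [17].

The last tool combines estimates obtained on different pieces of the dual ball.

**Proposition 2.6.** *Let $B_{Z^*}=\bigcup_{i\ge1}S_i$ with all $S_i$ nonempty, let $\varepsilon,L>0$, and let $(0,0)\in M\subset Z\times[0,1)$. Assume that for every $(v,\tau)\in M$, every rational $\delta\in(0,1-\tau)$, and every $i$ there is $w\in LB_Z$ with*
$$(v+\delta w,\tau+\delta)\in M\quad\text{and}\quad p_{S_i}(w)\le\varepsilon .$$
*Then $\overline M$ contains a point $(v,1)$ with $\|v\|\le4\varepsilon$.*

*Proof.* We may replace each $S_i$ by its weak* closed convex hull. Put $c_i:=2^{-i-2}\varepsilon$ and

$$\psi(k):=\sum_ic_i\,d(k,S_i)^2,\qquad\Phi(v):=\max_{k\in B_{Z^*}}\big(\langle k,v\rangle-\psi(k)\big).$$

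On $B_{Z^*}$, the function $\psi$ is convex and weak* lower semicontinuous, with values in $[0,\varepsilon]$. Thus the maximum is attained, $\Phi$ is $1$-Lipschitz, and $\|v\|-\varepsilon\le\Phi(v)\le\|v\|$.

Equip $\overline M$ with the metric $\max\{\|v-v'\|/L,|\tau-\tau'|\}$ and put $\Psi(v,\tau):=\Phi(v)-3\varepsilon\tau$. Ekeland's principle gives $(v,\tau)\in\overline M$ with $\Psi(v,\tau)\le\Psi(0,0)\le0$ and

$$\Psi(\cdot)\ge\Psi(v,\tau)-\varepsilon\operatorname{dist}(\cdot,(v,\tau))\quad\text{on }\overline M. \tag{2}$$

In particular $\|v\|\le4\varepsilon$. It remains to show that $\tau=1$.

Let $k_0$ attain the maximum in $\Phi(v)$, and choose $i$ with $k_0\in S_i$. For $k\in B_{Z^*}$ we have $d(\frac{k+k_0}2,S_i)\le\frac12d(k,S_i)$, whence

$$\psi\big(\tfrac{k+k_0}2\big)\le\tfrac12\psi(k)+\tfrac12\psi(k_0)-\tfrac{c_i}4d(k,S_i)^2 .$$

Testing the maximum at this midpoint gives $\langle k,v\rangle-\psi(k)\le\Phi(v)-\frac{c_i}2d(k,S_i)^2$. Also $\langle k,w\rangle\le p_{S_i}(w)+d(k,S_i)\|w\|$. Adding these inequalities and maximizing over $k$, we obtain

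$$\Phi(v+w)\le\Phi(v)+p_{S_i}(w)+\|w\|^2/(2c_i)\quad\text{for all } w\in Z. \tag{3}$$

Suppose that $\tau<1$. Pick a rational $\delta\in(0,1-\tau)$ with $\delta L^2<2c_i\varepsilon$, and points $(v_m,\tau_m)\in M$ tending to $(v,\tau)$. For large $m$, the assumption provides $w_m$ corresponding to $(v_m,\tau_m)$, $\delta$ and $i$. By (2) and (3),

$$-\varepsilon\delta-o(1)\le\Psi(v_m+\delta w_m,\tau_m+\delta)-\Psi(v,\tau)\le-2\varepsilon\delta+\frac{\delta^2L^2}{2c_i}+o(1).$$

This contradicts the choice of $\delta$. □

The statement is in the spirit of Blackwell's approachability theorem [2]. Sums of squared distances to convex sets are a standard device of locally uniformly rotund renorming [5].

## 3 Regularity statements and their limits

All positive results below start from the same rescaling. Assume (1), and put

$$\mu:=\sup\{\|w\|:w\in H(B_X)\},\qquad L:=\mu+\beta+\varrho,\qquad r_0:=r/(2+2L).$$

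Fix $(x,v)$ and $t$ as in Lemma 2.1, and define $G(u):=(F(x+tu)-v)/t$ for $u\in B_X$. Then $0\in G(0)$. By (1), whenever $q\in G(u)\cap LB_Y$, $h\in B_X$ and $0<\delta\le1-\|u\|$,

$$\text{there is } q'\in G(u+\delta h)\ \text{ with }\ (q'-q)/\delta\in-H(-h)+\beta B_Y. \tag{4}$$

If $F$ is single-valued, (1) first shows that it maps $B(\bar x,2r_0)$ into $B(\bar y,r)$, and then that $G$ is $(\mu+\beta)$-Lipschitz on $B_X$.

All counterexamples use the same approximation. Let $I$ be the set of pairs $i=(z_i,V_i)$, where $z_i\in B_Y$ and $V_i$ is a closed absolutely convex weak neighborhood of $0$ in $Y$. Let $(e_i)$ be the unit vectors of $\ell_1(I)$. For $K>0$ put

$$\mathcal A_K:=\{A\in\mathcal L(\ell_1(I),Y):\ Ae_i\in z_i+(V_i\cap KB_Y)\text{ for all } i\in I\}. \tag{5}$$

This is a bounded convex set of operators. Taking $h=e_i$ shows that $H(h):=\mathcal A_Kh$ satisfies (W) with $\beta=0$ and $\varrho=1$, however large $K$ is.

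**Theorem 3.1.** *The single-valued estimate holds in $Y$ under* (W) *if and only if $Y\not\supset\ell_1$. If $Y\supset\ell_1$, there are $K>0$ and $f:\ell_1(I)\to Y$ such that $f(x)-f(x')\in\mathcal A_K(x-x')$ for all $x,x'$, while $f(0)$ is not an interior point of the image of the unit ball.*

*Proof.* Assume that $Y\not\supset\ell_1$ and that a single-valued $F$ satisfies (1) and (W). Fix $z$ with $\|z\|=\beta+\varrho$. By Lemma 2.1 with $\gamma:=\beta$, it suffices to prove that $d(z,G(B_X))\le\beta$. Fix $\varepsilon\in(0,1)$.

*Step 1: one random step.* Let $\delta\in(0,1]$ and let $U\subset(1-\delta)B_X$ be finite. We claim that there is a finitely valued random vector $\zeta$ in $B_X$ with

$$\|\mathbb E\,G(u+\delta\zeta)-G(u)-\delta z\|\le(\beta+\varepsilon)\delta\quad\text{for all } u\in U. \tag{6}$$

By (4), the quotient $(G(u+\delta h)-G(u))/\delta$ is within $\beta$ of some $w(u,h)\in-H(-h)$. By (W), the point $(z)_{u\in U}$ lies in the weak closure of the set $\{(w(u,h))_{u\in U}:h\in B_X\}$ in $Y^U$. By Mazur's theorem it lies in the norm closed convex hull of this set. The coefficients of a suitable convex combination give the law of $\zeta$.

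*Step 2: choosing the step lengths.* Let Player I follow Proposition 2.5 with $\eta:=\varepsilon^2$. We act as Player II and construct independent random vectors $\xi_j$ with finite ranges $\Omega_j\subset B_X$. For $a_i\in\Omega_i$ write $x_j(a):=\sum_{i\le j}\delta_ia_i$, with $x_0:=0$. When $\delta_j$ is announced, take $\xi_j$ from Step 1 with $\delta:=\delta_j$ and with $U$ the range of $x_{j-1}$. Put

$$u_j(a,b):=G(x_{j-1}(a)+\delta_jb)-\mathbb E\,G(x_{j-1}(a)+\delta_j\xi_j),\qquad b\in\Omega_j .$$

Then $\|u_j\|\le2L\delta_j$, and we answer with the range of $u_j/(2L\delta_j)$.

The play stops after some round $n$, with $\sum_j\delta_j=1$. The functions $u_j$ satisfy the assumptions of Lemma 2.2 with $S:=B_{Y^*}$ and $R\le2L\varepsilon^2$. Put $g(a):=G(x_n(a))-z$. Summing (6) gives

$$\Big\|g(a)-\sum_ju_j(a,a_j)\Big\|\le\beta+\varepsilon\quad\text{for all } a\in\Omega. \tag{7}$$

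*Step 3: resampling.* Let $k(a)\in B_{Y^*}$ norm $g(a)$, and put $s:=\varepsilon$. Since $G$ is Lipschitz,
$$\mathbb E\|g(\xi)-g(\xi^s)\|\le2L\,\mathbb E\sum_j\sigma_j\delta_j=2L\varepsilon .$$
Applying (7) at $a=\xi^s$, we obtain

$$\mathbb E\|g(\xi)\|\le2L\varepsilon+\beta+\varepsilon+\sum_j\mathbb E\langle k(\xi),u_j(\xi^s,\xi^s_j)\rangle .$$

In the $j$-th term, the event $\sigma_j=1$ contributes zero, because $\xi'_j$ is independent of all the other variables involved. The sum therefore equals $(1-s)\sum_j\mathbb E\langle k(\xi),u_j(\xi^s,\xi_j)\rangle$. By Lemma 2.2 this is at most $4L\varepsilon$. Hence $\|g(a)\|\le\beta+(1+6L)\varepsilon$ for some $a\in\Omega$. Letting $\varepsilon\downarrow0$ proves the estimate.

We turn to the counterexample.

*Step 4: auxiliary sets.* For every $m\in\mathbb N$ there is a set $U_m$ of unit vectors of $\ell_1$ which has $0$ in its weak closure and satisfies

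$$\Big\|\sum_{l=1}^mc_lu_l\Big\|\ge\frac12\sum_{l=1}^mc_l\quad\text{for all } c_l\ge0 \text{ and } u_l\in U_m, \tag{8}$$

where repetitions are allowed.

To see this, let $\zeta_1,\dots,\zeta_n$ be independent, each equal to $2m$ or $-2m$ with probability $1/(4m)$ apiece, and to $0$ otherwise. They are unit vectors in $L_1$ of a finite probability space, which is isometric to $\ell_1^{3^n}$. For a combination of at most $m$ distinct $\zeta_l$, integrate over the events on which exactly one of them is nonzero. This gives
$$\Big\|\sum c_l\zeta_l\Big\|_1\ge\Big(1-\frac1{2m}\Big)^{m-1}\sum c_l\ge\frac12\sum c_l .$$
Place these systems, for $n=1,2,\dots$, in disjoint blocks of $\ell_1$, and let $U_m$ be their union. Then (8) holds.

Moreover, $\|\sum_{l\le n}\pm\zeta_l\|_1\le\|\sum_{l\le n}\pm\zeta_l\|_2=\sqrt{2mn}$. Hence $\sum_{l\le n}|\langle k,\zeta_l\rangle|\le\sqrt{2mn}$ for every functional $k$ of norm at most one. Given $N$ such functionals, all of them have modulus at most $N\sqrt{2m/n}$ at some common $\zeta_l$. So $0$ is in the weak closure of $U_m$.

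*Step 5: the mapping.* Write $\ell_1$ as the $\ell_1$-sum of a line $\mathbb Re$, with $\|e\|=1$, and countably many copies of $\ell_1$. Place $U_{2^j}$ in the $j$-th copy. Let $T:\ell_1\to Y$ be linear with $\eta\|a\|\le\|Ta\|\le\|a\|$ for some $\eta>0$, and put $K:=2/\eta$. For $i\in I$ and $j\ge1$, choose $u_{ij}\in U_{2^j}$ with $KTu_{ij}\in V_i$. Let $\lambda_j(s)$ be the length of $[0,|s|]\cap[2^{-j},2^{1-j}]$. For $x\in\ell_1(I)$ define

$$\varphi(x):=\sum_{i,j}\lambda_j(x_i)u_{ij},\qquad f(x):=\sum_ix_iz_i+KT\varphi(x).$$

Given $x$ and $x'$, put

$$Ae_i:=z_i+\sum_j\frac{\lambda_j(x_i)-\lambda_j(x_i')}{x_i-x_i'}\,KTu_{ij},$$

with $Ae_i:=z_i$ if $x_i=x'_i$. Since $\sum_j|\lambda_j(s)-\lambda_j(s')|\le|s-s'|$, we have $A\in\mathcal A_K$. Clearly $f(x)-f(x')=A(x-x')$.

Let $\|x\|\le1$. For each $j$, fewer than $2^j$ indices $i$ have $\lambda_j(x_i)\ne0$. So (8) gives $\|\varphi(x)\|\ge\frac12\sum_{i,j}\lambda_j(x_i)=\|x\|/2$. For every real $s$ it follows that

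$$\|f(x)-sTe\|\ge\eta\big(K\|x\|/2+|s|\big)-\|x\|=\eta|s|.$$

Thus the image of the unit ball meets the line $\mathbb R\,Te$ only at $f(0)=0$. □

The proof in [3] differentiates the norm of $Y$ and takes a single step. The argument above takes finitely many steps, and their number is determined by the game. Next we return to the original condition (D).

**Theorem 3.2.** *Assume* (1) *and* (D). *Then $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$ in each of the following cases:*

*(a) $Y$ is Asplund;*

*(b) $Y$ is σ-B-convex and $F$ is single-valued.*

*Proof.* Fix $z$ with $\|z\|=\varrho$ and fix $\varepsilon>0$. By Lemma 2.1 with $\gamma:=0$, it suffices to show that $z\in\overline{G(B_X)}$.

A *state* is a triple $(u,q,\tau)$ with $0\le\tau<1$, $\|u\|\le\tau$, $q\in G(u)$ and $\|q\|\le L\tau$. A *$\delta$-successor* of it is a state $(u',q',\tau+\delta)$ whose *velocity* $(q'-q)/\delta-z$ has norm at most $L$. In case (a) call only $n=1$ *admissible*. In case (b) call every $n\in\mathbb N$ admissible.

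*Claim.* For every state, every $\delta\in(0,1-\tau)$ and every admissible $n$, there are independent finitely valued $\xi_1,\dots,\xi_n$ and $\delta$-successors indexed by $a\in\Omega$ with the following properties. Their velocities $w(a)$ satisfy $\|\mathbb Ew(\xi)\|\le\varepsilon$, and $w(a)$ changes by at most $2L/n$ when one coordinate of $a$ changes.

For $n=1$, (4) gives for every $h\in B_X$ a successor with velocity $w(h)\in-H(-h)+\beta B_Y-z$. By (D) and the separation theorem, $0\in\overline{\operatorname{co}}\{w(h):h\in B_X\}$. This provides $\xi_1$.

In case (b), use the successors with $u':=u+\frac\delta n\sum_ja_j$ and $q':=G(u')$, where $a_j\in B_X$. The bounds on the velocities and their changes follow from the Lipschitz property of $G$. Suppose that $\xi_1,\dots,\xi_{j-1}$ have been chosen. Put $\tilde u:=u+\frac\delta n\sum_{i<j}\xi_i$ and

$$m_j(h):=\frac n\delta\,\mathbb E\big[G(\tilde u+\tfrac\delta nh)-G(\tilde u)\big]\in\operatorname{co}(-H(-h))+\beta B_Y .$$

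Again (D) gives $z\in\overline{\operatorname{co}}\,m_j(B_X)$. Choose $\xi_j$, independent of its predecessors, with $\|\mathbb Em_j(\xi_j)-z\|\le\varepsilon$. Since $\mathbb Ew(\xi)=\frac1n\sum_j(\mathbb Em_j(\xi_j)-z)$, the claim follows.

Fix one such finite family of successors for each state, each rational $\delta$ and each admissible $n$. Let $\Sigma$ be the countable set of states reached from $(0,0,0)$ through these families. Let $Z$ be the closed span of $z$ and of all $q$ occurring in $\Sigma$.

We can cover $B_{Z^*}$ by countably many sets $S_i$ with $b_{n_i}(S_i)\le\varepsilon^2$ for some admissible $n_i$. In case (a) this follows from the separability of $Z^*$, and in case (b) from the definition. By the claim and Lemma 2.3, the family chosen for $n_i$ contains a successor whose velocity satisfies $p_{S_i}(w)\le(1+6L)\varepsilon$.

Proposition 2.6 therefore applies to $M:=\{(q-\tau z,\tau):(u,q,\tau)\in\Sigma\}$. It yields $d(z,G(B_X))\le4(1+6L)\varepsilon$, and $\varepsilon$ was arbitrary. □

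Case (a) is what the coderivative theory of regularity between Asplund spaces [15] would suggest, although here $X$ is arbitrary. The next theorem shows that case (b) and the positive part of Theorem 3.1 have no set-valued counterpart.

**Theorem 3.3.** *For a Banach space $Y$, the following are equivalent:*

*(i) $Y$ is Asplund;*

*(ii) the set-valued estimate holds in $Y$ under* (D)*;*

*(iii) the set-valued estimate holds in $Y$ under* (W)*.*

*If $Y$ is not Asplund, there are $K>0$ and a mapping $F:\ell_1(I)\rightrightarrows Y$ with closed graph which satisfies* (1) *with $H(h)=\mathcal A_Kh$ and $\beta=0$ at a point where $\operatorname{sur}F(\bar x,\bar y)=0$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Let $Y$ be non-Asplund. Then there are $\eta>0$ and a nonempty $Q\subset B_{Y^*}$ all of whose nonempty relatively weak* open subsets have diameter greater than $6\eta$; see [5, Section I.5]. Put $p(y):=\sup_{k\in Q}|\langle k,y\rangle|$. This is a nonzero seminorm dominated by the norm. We claim that, for every closed subspace $E$ of finite codimension,

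$$\sup_{u\in B_E}p(y+su)\ge p(y)+\eta|s|\quad\text{for all } y\in Y,\ s\in\mathbb R. \tag{9}$$

Fix $k\in Q$ and a net $k_\alpha\to k$ in $(Q,w^*)$ with $\|k_\alpha-k\|>3\eta$. Let $N$ be the finite-dimensional span of $E^\perp$ and $k$. Then eventually $d(k_\alpha,N)>\eta$. Otherwise, along a subnet, $k_\alpha-k=n_\alpha+l_\alpha$, where $\|l_\alpha\|\le\eta$ and $n_\alpha\in N$ converges in norm to some $n$. Since $l_\alpha\to-n$ weak*, we get $\|n\|\le\eta$ and $\limsup\|k_\alpha-k\|\le2\eta$, which is impossible.

So the restriction of $k_\alpha$ to $E$ eventually has norm greater than $\eta$. The left-hand side of (9) is then at least $|\langle k_\alpha,y\rangle|+\eta|s|$. Passing to the limit and taking the supremum over $k$ proves (9).

Put $C:=\{y:p(y)\ge1\}$ and $K:=2/\eta$. Let $y\in C$, $i\in I$ and $s\ne0$. The set $V_i$ contains a closed subspace $E$ of finite codimension, and (9) gives

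$$\sup_{u\in B_E}p(y+sz_i+sKu)\ge p(y)-|s|+2|s|>1 .$$

Hence $y+sa\in C$ for some $a\in z_i+(V_i\cap KB_Y)$. Given $h\in\ell_1(I)$, apply this successively along the countable support of $h$, with $s:=h_i$, and let $Ae_i$ be the vectors obtained. Off the support put $Ae_i:=z_i$. Then $A\in\mathcal A_K$, and $y+Ah\in C$ because $C$ is closed.

The constant mapping $F(x):=C$ thus satisfies $F(x)\subset F(x')+\mathcal A_K(x-x')$ for all $x,x'$. Any $\bar y$ with $p(\bar y)=1$ is a boundary point of its range, so $\operatorname{sur}F(0,\bar y)=0$. □

Inequality (9) is a variant of the roughness studied by E.B. Leach and J.H.M. Whitfield [13]. Characterizations of Asplund spaces by other principles of nonsmooth analysis appear in [6]. We now exhibit spaces in which the two estimates differ under the hypotheses of [3].

**Corollary 3.4.** *The single-valued estimate holds under* (D) *in every space of type $p>1$ and in the James tree space $JT$. The set-valued estimate fails in $JT$, even under* (W)*.*

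*Proof.* Covers of $B_{Y^*}$ restrict to covers of $B_{Z^*}$ for subspaces $Z$, and restriction does not increase $b_n$. If $Y$ has type $p>1$, then $b_n(B_{Y^*})=O(n^{1/p-1})$, so $Y$ is σ-B-convex.

The space $JT$ is the completion of the finitely supported functions on the dyadic tree under the norm
$$\|y\|:=\sup\Big(\sum_l\Big|\sum_{t\in J_l}y(t)\Big|^2\Big)^{1/2},$$
where the supremum is over families of disjoint segments $J_l$. It is separable, its dual is nonseparable, and the dual is the closed span of the coordinate functionals and the branch functionals $\gamma^*(y):=\sum_{t\in\gamma}y(t)$; see [11, 14]. By Theorems 3.2 and 3.3, it remains to show that $JT$ is σ-B-convex.

Put $\Gamma:=\{\pm\gamma^*:\gamma\text{ a branch}\}$. Fix $\varepsilon>0$ and a finitely supported $y\in B_{JT}$, and write $s(t):=\sum_{t'\le t}y(t')$. Call a node $t$ *heavy* if the sum of $y$ over some segment in $\{t':t'\ge t\}$ has modulus greater than $\varepsilon$. The heavy nodes form a finite set closed under predecessors, with fewer than $\varepsilon^{-2}$ maximal elements. This set is therefore a disjoint union of fewer than $\varepsilon^{-2}$ segments.

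Move along each of these segments away from the root. Start a new piece whenever $s$ differs by more than $\varepsilon$ from its value at the first node of the current piece. The cuts give disjoint segments whose sums have modulus greater than $\varepsilon$, so there are fewer than $\varepsilon^{-2}$ cuts in all. The set $P(y)$ of first nodes of the pieces thus has at most $2\varepsilon^{-2}$ elements.

If $t$ is the last node of $P(y)$ on a branch $\gamma$, then $|\gamma^*(y)-s(t)|\le2\varepsilon$. Indeed, the last heavy node of $\gamma$ lies in the piece starting at $t$, and the rest of $\gamma$ contributes at most $\varepsilon$. If $P(y)=\emptyset$, then $|\gamma^*(y)|\le\varepsilon$.

Now take finitely supported $y_1,\dots,y_n\in B_{JT}$. The last node of $\bigcup_jP(y_j)$ on $\gamma$ determines the last node of each $P(y_j)$ on $\gamma$. So there are at most $N:=2+4n\varepsilon^{-2}$ points of $[-1,1]^n$ such that every vector $(\langle k,y_j\rangle)_{j\le n}$ with $k\in\Gamma$ is within $2\varepsilon$ of one of them in the maximum norm. The standard bound for a maximum of $N$ Rademacher sums gives

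$$b_n(\Gamma)\le2\varepsilon+\sqrt{2n^{-1}\log(2+4n\varepsilon^{-2})}.$$

Hence $b_n(\Gamma)\to0$. Finally, $B_{JT^*}$ is covered by the countably many sets $B_{JT^*}\cap(k+m\operatorname{co}\Gamma+\varepsilon B_{JT^*})$, where $m\in\mathbb N$ and $k$ is a rational combination of coordinate functionals. Each nonempty set of this form has $b_n\le m\,b_n(\Gamma)+\varepsilon$. □

For ultrapowers, both estimates under (D) can be characterized.

**Corollary 3.5.** *Let $Y$ be the ultrapower of a Banach space $Z$ along a free ultrafilter on $\mathbb N$. Under* (D)*, the single-valued estimate holds in $Y$ if and only if $Z$ has nontrivial type. The set-valued estimate holds if and only if $Z$ is superreflexive.*

*Proof.* Type passes to ultrapowers. If $Z$ has no nontrivial type, it contains the spaces $\ell_1^n$ uniformly [16], so $Y\supset\ell_1$. The first assertion now follows from Corollary 3.4 and Theorem 3.1.

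If $Z$ is superreflexive, then $Y$ is reflexive, hence Asplund. Otherwise, by [10], there is $\eta>0$ such that for every $n$ one can find $x^n_j\in B_Z$ and $k^n_i\in B_{Z^*}$, $i,j\le n$, with $\langle k^n_i,x^n_j\rangle$ equal to $\eta$ for $i\le j$ and to $0$ for $i>j$. For $t\in(0,1)$, the sequences $(x^n_{\lceil tn\rceil})_n$ and $(k^n_{\lceil tn\rceil})_n$ define $y_t\in B_Y$ and $k_t\in B_{Y^*}$. We have $\langle k_s,y_t\rangle=\eta$ for $s\le t$ and $\langle k_s,y_t\rangle=0$ for $s>t$. The uncountably many $k_s$ are thus $\eta$-separated on the span of the $y_t$ with rational $t$. So $Y$ is not Asplund. Theorem 3.3 gives the second assertion. □

Taking for $Z$ a nonreflexive space of type 2 [12], we see that the two estimates differ even among spaces of type 2.

**Remark 3.6.** The set $\mathcal A_K$ in (5) is closed in the weak operator topology. For each $A\in\mathcal A_K$, the closure of the image of the unit ball contains $B_Y$, so $\operatorname{sur}A\ge1$. Our examples therefore satisfy conditions (28) and (29) of [3, Theorem 3.11] for any positive $\beta,\varrho$ with $\beta+\varrho<1$. Thus the alternatives (c1)–(c6) of that theorem cannot be replaced by boundedness and weak operator closedness of the set of operators. For set-valued mappings this fails in every non-Asplund target, and for single-valued mappings in every target containing $\ell_1$.

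**Remark 3.7.** In the positive part of Theorem 3.1, condition (W) is used only to obtain (6) at all points of $U$ simultaneously. Condition (D) controls only an average over $U$. We do not know whether that suffices for every $Y\not\supset\ell_1$. This is the one case which the table in Section 1 leaves open.
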